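\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{cond}{Condition}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Rpost}{\mathcal{R}_{\mathrm{post}}}
\newcommand{\Rante}{\mathcal{R}_{\mathrm{ante}}}
\newcommand{\Remp}{\mathcal{R}_{\mathrm{emp}}}
\newcommand{\rpost}{r_{\mathrm{post}}}
\newcommand{\rante}{r_{\mathrm{ante}}}
\newcommand{\est}{\widehat{\theta}}

\title{\bf Minimax Regret Guarantees for Unseen Populations:\\
A Short Proof by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor trained on several populations is often deployed on a new one.
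Mo, Tang, Xue, Liu and Zhu showed that the empirical min-max-regret (MMR)
estimate nearly minimizes the worst-case regret over every population that a
hierarchical model can generate. Their analysis rests on a uniform
concentration theorem for sample maxima. We give a short, self-contained proof
that needs no such theorem. One chain of inequalities puts all training regrets
of the estimate below a deterministic level, and one union bound shows that no
poor parameter stays below that level. The slow and fast rates follow together,
under the original assumptions and with smaller constants in the within-sample
error. The between-population error is the original one, except for a floor on
its logarithmic factor. The floor is inactive when there are enough
populations, and we show that the statement is false without a floor.
\end{abstract}

\noindent{\it Keywords:} Bracketing; Generalizability; Hierarchical model;
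Minimax regret; Occam's razor.

\section{Introduction}

Many datasets are assembled from separate sources, such as hospitals or
regions, that differ in their covariates, their responses and their noise. A
model fitted to such data should serve each source well, and it should also
serve sources that contributed no data. Minimizing the largest regret among
the sources is a natural approach, because regret discounts the part of the
risk that no model in the class can remove \cite{AZ}.

Mo et al.\ \cite{MTXLZ} studied this approach when the $K$ training
populations are drawn at random from a meta-distribution. They compare the
\emph{ex-post} criterion $\Rpost$, the largest regret on the training
populations, with the \emph{ex-ante} criterion $\Rante$, the largest regret on
any population that could have been drawn. Their main result
\cite[Theorem 8]{MTXLZ} says that the empirical MMR estimate $\est$ nearly
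minimizes $\Rante$. It is obtained by combining an ex-post guarantee
\cite[Theorem 7]{MTXLZ} with the concentration of the random function $\Rpost$
on $\Rante$, uniformly over the parameter space.

In this paper we prove both theorems without approximating $\Rante$. The
ex-post guarantee gives a deterministic level $c$ such that $\est$ is likely
to pass the $K$ tests
\begin{equation}\label{eq:tests}
\text{``the regret on the $k$-th training population is at most $c$''},
\qquad k=1,\dots,K.
\end{equation}
A fixed parameter whose ex-ante regret is well above $c$ is exponentially
unlikely to pass them all. A union bound over these poor parameters, one per
bracket, finishes the proof. The ex-post guarantee itself takes a single
chain of inequalities, once the two concentration conditions of \cite{MTXLZ}
are written as the same symmetric pair of bounds.

Section \ref{sec:MMR} recalls the framework and discusses earlier arguments.
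Section \ref{sec:theory} states the guarantees. Section \ref{sec:examples}
gives two examples: one explains the floor that we add to the original
statement, and the other shows that elimination reaches rates that uniform
concentration cannot. The proofs are in the Supplementary Material at the end,
whose Section \ref{sec:proof} is the entire proof of the main theorem.

\section{The Min-Max-Regret (MMR) Framework}\label{sec:MMR}

Let $\ell_\theta(Z)$ be a loss, indexed by $\theta$ in an arbitrary set
$\Theta$. The \emph{regret} of $\theta$ on a population $\bbP$ is
\[
R(\theta,\bbP)=\mathbb{E}_{\bbP}[\ell_\theta(Z)]
-\inf_{\beta\in\Theta}\mathbb{E}_{\bbP}[\ell_\beta(Z)]\ \ge 0 .
\]

\subsection{Hierarchical Model}

The training populations $\bbP^{(1)},\dots,\bbP^{(K)}$ are independent draws
from a \textbf{meta-distribution} $\fM$ with support $\cP$. The testing
population may be any member of $\cP$. The \textbf{ex-post} and
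\textbf{ex-ante} criteria are
\[
\Rpost(\theta)=\max_{1\le k\le K}R(\theta,\bbP^{(k)}),\qquad
\Rante(\theta)=\sup_{\bbP\in\cP}R(\theta,\bbP),
\]
and $\Rpost^\star$ and $\Rante^\star$ are their infima over $\Theta$. The
first infimum is random, the second is deterministic, and
$\Rpost^\star\le\Rante^\star$.

\subsection{Empirical MMR}

Given the populations, we observe an IID sample
$Z^{(k)}_1,\dots,Z^{(k)}_{n_k}$ from each $\bbP^{(k)}$, with empirical
distribution $\bbP^{(k)}_{n_k}$. The \textbf{empirical MMR} estimate is any
\[
\est\in\mathop{\mathrm{argmin}}_{\theta\in\Theta}\Remp(\theta),\qquad
\Remp(\theta)=\max_{1\le k\le K}R\big(\theta,\bbP^{(k)}_{n_k}\big).
\]
As in \cite{MTXLZ}, we take $\est$ to exist and the events below to be
measurable.

\subsection{Relationships with Existing Arguments}

\paragraph{Uniform Concentration}
The only earlier proof of the ex-ante guarantee known to us is that of
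\cite{MTXLZ}.\footnote{Our comparison is with the route described in Section 5
of \cite{MTXLZ}. We have not seen the supplement to that paper.}
It shows that $\Rpost(\theta)$ concentrates on $\Rante(\theta)$ for fixed
$\theta$, makes this uniform in $\theta$, and adds the resulting error to the
ex-post bound. Both the sample maximum and its target move with $\theta$, so
both must be controlled across a bracket. We use the same brackets, but compare
every regret with one number. Our representatives are chosen among the poor
parameters, so there is no need to track how $\Rante$ varies within a bracket.

\paragraph{Minimax Regret}
Agarwal and Zhang \cite{AZ} obtained slow and fast rates for empirical minimax
regret over a known family of distributions. Our ex-post step is the usual
comparison argument for an empirical minimizer, as in their work. We only
arrange it so that one computation gives both rates.

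\paragraph{Elimination}
Ruling out poor hypotheses that survive independent tests is the Occam's razor
argument of Blumer et al.\ \cite{BEHW}. Luedtke and Ahmed \cite{LA} combined it
with a cover and a margin for sampled constraints. Two later works are closest
to our use of it. Assif et al.\ \cite{ACB} use sup-norm covers and tail
probabilities at a fixed level to bound the optimal \emph{value} of a
noise-free sampled min-max problem; see \cite{MSL} for the convex case. Dwork
et al.\ \cite{DHS} first place a min-max estimate below a fixed threshold on
the training domains, as we do in \eqref{eq:tests}. They then bound the
\emph{fraction} of new domains on which it fails, by symmetrization and a
Sauer--Shelah lemma for partial concepts. The elimination idea is therefore not
ours. Our contribution is to show that its most elementary form yields the
whole guarantee of \cite{MTXLZ}.

\section{Theoretical Properties}\label{sec:theory}

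Conditions \ref{c1}--\ref{c4} below are the four conditions of \cite{MTXLZ},
with the same numbering.

\subsection{Ex-Post MMR Guarantee}

The first two conditions are conditional on the training populations. Both
require a risk minimizer $\beta_k\in\Theta$ for each $\bbP^{(k)}$, and both
involve deterministic rates $r_{n_k}(t)\ge0$. Write
\[
R_k(\theta)=R(\theta,\bbP^{(k)}),\qquad
E_k(\theta)=\frac1{n_k}\sum_{i=1}^{n_k}
\big[\ell_\theta(Z_i^{(k)})-\ell_{\beta_k}(Z_i^{(k)})\big].
\]

\begin{cond}\label{c1}
For each $k$ and $t\ge0$, the bound $\sup_\Theta|E_k-R_k|\le r_{n_k}(t)$ holds
with probability at least $1-2e^{-t}$.
\end{cond}

\begin{cond}[cf.\ \cite{BBM}]\label{c2}
For each $k$, $t\ge0$ and $\eta>1$, the bounds
\[
R_k\le\frac{\eta}{\eta-1}E_k+\eta r^2_{n_k}(t),\qquad
E_k\le\frac{\eta+1}{\eta}R_k+\eta r^2_{n_k}(t)
\]
hold on all of $\Theta$ with probability at least $1-2e^{-t}$.
\end{cond}

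Let $\rpost(t)=\max_k r_{n_k}(t+\log K)$, and for $x\ge0$ define
\[
\Delta_t(x)=\begin{cases}
3\rpost(t),&\text{under Condition \ref{c1}};\\
6\sqrt{x}\,\rpost(t)+8\rpost^2(t),&\text{under Condition \ref{c2}}.
\end{cases}
\]

\begin{thm}[Ex-Post Guarantee]\label{thm:post}
Assume Condition \ref{c1} or \ref{c2}, and let $t\ge0$. Given the training
populations, with probability at least $1-2e^{-t}$,
\[
\Rpost(\est)-\Rpost^\star\le\Delta_t(\Rpost^\star).
\]
\end{thm}

This implies \cite[Theorem 7]{MTXLZ}, which has the larger constants $4$,
$4\sqrt3$ and $4+2\sqrt6$ in place of $3$, $6$ and $8$.

\subsection{Ex-Ante MMR Guarantee}

The remaining conditions concern $\fM$. One says that nearly worst-case
populations are not too rare, and the other limits the size of the class of
regret functions.

\begin{cond}[Locally Sub-Weibull Regret Profile]\label{c3}
There are constants $\alpha,\nu,t_0>0$ such that, for each $\theta\in\Theta$,
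$\Rante(\theta)$ is finite, equals the $\fM$-essential supremum of
$R(\theta,\cdot)$, and satisfies
\[
\fM\{\Rante(\theta)-R(\theta,\bbP)>\nu s\}\le e^{-s^\alpha},
\qquad 0\le s\le t_0 .
\]
\end{cond}

As usual, an \emph{$\varepsilon$-bracket} is the set of all functions lying
pointwise between two functions $l\le u$ with $u-l\le\varepsilon$
$\fM$-almost surely.

\begin{cond}[Regret Function Complexity]\label{c4}
There are constants $A,\fC>0$ such that, for $0<\varepsilon\le A$, the class
$\{R(\theta,\cdot):\theta\in\Theta\}$ is covered by at most
$(A/\varepsilon)^{\fC}$ $\varepsilon$-brackets.
\end{cond}

To state the between-population error, put
\[
L=\log\frac K\fC+\log\frac1\nu+\frac t\fC,\qquad
\kappa=\begin{cases}(\fC/K)^{\alpha-1},&\alpha\ge1;\\
\nu^{1-\alpha},&\alpha<1,\end{cases}\qquad
\Lambda=\max\{L,1,\kappa\},
\]
and
\begin{equation}\label{eq:rante}
\rante(t)=\big(\max\{1,\alpha^{-1/\alpha}\}+A\big)\,
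\nu\Big(\frac{\fC\Lambda}{K}\Big)^{1/\alpha}.
\end{equation}

\begin{thm}[Ex-Ante Guarantee]\label{thm:ante}
Assume Conditions \ref{c3} and \ref{c4}, together with Condition \ref{c1} or
\ref{c2}. Let $t\ge0$.
\begin{enumerate}
\item[(a)] For all $\varepsilon>0$ and $0\le s\le t_0$,
\[
\Pr\big\{\Rante(\est)-\Rante^\star>\Delta_t(\Rante^\star)+\varepsilon+\nu s\big\}
\le 2e^{-t}+(A/\varepsilon)^{\fC}e^{-Ks^\alpha}.
\]
\item[(b)] If
$\frac\fC K\big(\frac1\alpha\log\frac K\fC+\log\frac1\nu\big)\le t_0^\alpha/2$
and $t\le t_0^\alpha K/2$, then with probability at least $1-3e^{-t}$,
\[
\Rante(\est)-\Rante^\star\le\Delta_t(\Rante^\star)+\rante(t).
\]
\end{enumerate}
\end{thm}

Part (b) is \cite[Theorem 8]{MTXLZ}, with the same hypotheses, the same
probability, and the smaller constants of Theorem \ref{thm:post}. The remainder
printed there is \eqref{eq:rante} with $L$ in place of $\Lambda$. The two are
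\emph{identical} whenever $L\ge1$ and neither logarithm in $L$ is negative, for
example when $K\ge e\fC$ and $\nu\le1$. If $\nu>1$, they are identical for all
$t$ once $K\ge\nu e^{\nu}\fC$. Outside these ranges some correction is needed,
by Proposition \ref{prop:floor}.

In particular, the rates of \cite{MTXLZ} follow. Suppose that
$r_n^2(t)\lesssim\{\fC\log(n/\fC)+t\}/n$, and write $n=\min_k n_k$. Then the
excess ex-ante regret is
\[
\mathcal{O}_{\bbP}\bigg(\sqrt{\frac{\fC\log(n/\fC)+\log K}{n}}
+\Big(\frac{\fC\log(K/\fC)}{K}\Big)^{1/\alpha}\bigg),
\]
and the first term is replaced by its square if Condition \ref{c2} holds and
$\Rante^\star=0$.

\section{Examples}\label{sec:examples}

Neither example is needed for the proof of Theorem \ref{thm:ante}.

\subsection{The Floor on the Logarithmic Factor}

The factor $L$ can be arbitrarily close to zero. This happens, for instance,
when $K=\fC$ is large and $\nu=1$, although the class is then rich enough to
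overfit the training populations.

\begin{prop}[A Floor Is Necessary]\label{prop:floor}
For every $\alpha>0$, Theorem \ref{thm:ante}(b) becomes false if $\Lambda$ is
replaced by $L$. For every $\alpha\ne1$, it also becomes false if $\Lambda$ is
replaced by $\max\{L,1\}$. The counterexamples have $\rpost\equiv0$ and apply
to every choice of the minimizer $\est$.
\end{prop}

We do not claim that $\max\{1,\kappa\}$ is the smallest valid floor. The issue
concerns only the closed form \eqref{eq:rante}, and does not arise in part (a).

\subsection{Linear Regression}

Consider the square loss with identity covariate second-moment matrix. Let
$\Theta$ be the closed unit ball of $\bbR^p$, $p\ge2$, and let the population
regression coefficient $\beta$ be uniform on this ball under $\fM$. Then
\[
R(\theta,\bbP)=\|\theta-\beta\|_2^2,\qquad
\Rante(\theta)=(1+\|\theta\|_2)^2,\qquad \Rante^\star=1 .
\]

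\begin{prop}[Elimination versus Uniform Concentration]\label{prop:LM}
In this model there are constants $c_p,C_p>0$, depending only on $p$, such that
the following hold for $K\ge2$.
\begin{enumerate}
\item[(a)] With probability at least $1/2$,
$\sup_\Theta(\Rante-\Rpost)\ge c_pK^{-2/(p+1)}$.
\item[(b)] Under Condition \ref{c1} or \ref{c2}, for $t\ge0$, with probability
at least $1-3e^{-t}$,
\[
\Rante(\est)-\Rante^\star\le6\Delta_t(1)+C_p(\log K+t)/K .
\]
\end{enumerate}
\end{prop}

For $p=5$, a bound that pays the uniform gap cannot improve on $K^{-1/3}$,
whereas elimination gives $(\log K)/K$. A poor parameter is rejected by any
population on which its regret exceeds $c$, and such populations can be far
more common than those that are nearly worst for it.

\section{Summary}

We have derived the ex-post and ex-ante guarantees of \cite{MTXLZ} from one
comparison of regrets and one elimination step. No convexity, extreme value
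theory or uniform convergence of sample maxima is used. Condition \ref{c3}
matters only for poor parameters, and only at a single level. Proposition
\ref{prop:LM} suggests estimating the rejection probability at that level
directly in other models, such as generalized linear models.

\appendix
\section*{Supplementary Material}

\section{Proofs of the MMR Guarantees}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:post}}

Fix the populations, and write $x=\Rpost^\star$ and $r=\rpost(t)$. We may
assume $r>0$; otherwise run the argument with any $r>0$ and let $r\downarrow0$.
Under Condition \ref{c1}, put $(a,\delta)=(1,r)$. Under Condition \ref{c2}, put
$(a,\delta)=(\frac{\eta}{\eta-1},\eta r^2)$ with $\eta=2+\sqrt x/r$, and note
that $\frac{\eta+1}{\eta}\le a$. Apply the condition at $t+\log K$ for each
$k$. In either case, with probability at least $1-2e^{-t}$,
\[
R_k\le aE_k+\delta\quad\text{and}\quad E_k\le aR_k+\delta
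\qquad\text{on $\Theta$, for all $k$.}
\]
Since $R_k\ge0$ and $E_k(\beta_k)=0$, we have
$-\delta/a\le\inf_\Theta E_k\le0$. The $k$-th empirical regret is
$E_k-\inf_\Theta E_k$, so it lies between $E_k$ and $E_k+\delta/a$. Therefore
\[
\Rpost(\est)\le a\Remp(\est)+\delta=a\inf_\Theta\Remp+\delta
\le a(ax+\delta+\delta/a)+\delta=a^2x+(a+2)\delta .
\]
Under Condition \ref{c1}, the right side is $x+3r$. Under Condition \ref{c2},
we have $a-1=r/(r+\sqrt x)\le1$ and $a\eta=\eta+a\le\eta+2$. Hence
$(a^2-1)x\le3r\sqrt x$ and $(a+2)\delta\le(3\eta+2)r^2=3r\sqrt x+8r^2$.
\qed

\subsection{Proof of Theorem \ref{thm:ante}}

Define the deterministic level $c=\Rante^\star+\Delta_t(\Rante^\star)$.

\begin{lem}[Elimination]\label{lem}
Assume Condition \ref{c4}, together with Condition \ref{c1} or \ref{c2}. For
every nonrandom $B\subseteq\Theta$ and $0<\varepsilon\le A$,
\[
\Pr\{\est\in B\}\le2e^{-t}+(A/\varepsilon)^{\fC}
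\sup_{\theta\in B}\big(\fM\{R(\theta,\bbP)\le c+\varepsilon\}\big)^K,
\]
where an empty supremum is zero.
\end{lem}

\begin{proof}
Since $\Rpost^\star\le\Rante^\star$ and $\Delta_t$ is nondecreasing, Theorem
\ref{thm:post} gives $\Pr\{\Rpost(\est)>c\}\le2e^{-t}$. Fix the brackets of
Condition \ref{c4}. For each bracket that contains $R(\theta,\cdot)$ for some
$\theta\in B$, select one such $\theta$. If $\est\in B$ and
$\Rpost(\est)\le c$, then a selected $\theta$ shares a bracket with $\est$, and
so almost surely $R(\theta,\bbP^{(k)})\le c+\varepsilon$ for all $k$. The
selected parameters are nonrandom and the populations are IID, so a union bound
gives the claim.
\end{proof}

\paragraph{Part (a).}
Let $B=\{\theta:\Rante(\theta)>c+\varepsilon+\nu s\}$. For $\theta\in B$,
Condition \ref{c3} gives
\[
\fM\{R(\theta,\bbP)\le c+\varepsilon\}
\le\fM\{\Rante(\theta)-R(\theta,\bbP)>\nu s\}\le e^{-s^\alpha}.
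\]
If $\varepsilon\le A$, apply Lemma \ref{lem}. If $\varepsilon>A$, then $B$ is
empty: one $A$-bracket contains all the regret functions, so their essential
suprema differ by at most $A$.

\paragraph{Part (b).}
This is a substitution in (a). With $m=\max\{1,1/\alpha\}$, take
\[
\varepsilon=A\nu(\fC\Lambda/K)^{1/\alpha},\qquad
s^\alpha=\min\{t_0^\alpha,\ m\fC\Lambda/K\}.
\]
Then $\varepsilon+\nu s\le\rante(t)$, and it suffices to show that $Ks^\alpha$
is at least
\[
\fC\log\frac A\varepsilon+t
=\frac\fC\alpha\log\frac K\fC+\fC\log\frac1\nu+t-\frac\fC\alpha\log\Lambda .
\]
As $\Lambda\ge1$, the two hypotheses of (b) bound the right side by
$Kt_0^\alpha$. As $\Lambda\ge\kappa$, the right side is also at most its value
with $\kappa$ in place of $\Lambda$. That value is $\fC L$ if $\alpha\ge1$, and
$(\fC L-t)/\alpha+t$ if $\alpha<1$. In both cases it is at most
$m\fC L\le m\fC\Lambda$.
\qed

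\section{Proofs for the Examples}

\subsection{Proof of Proposition \ref{prop:floor}}

Given $K\ge2$, $\fC\ge1$, $D\ge1$ and $\nu>0$, put $\sigma=D\fC/K$,
$b=\nu\sigma^{1/\alpha}$ and $N=\lceil e^{K\sigma}\rceil$. A population is the
point mass at a random $z\in\{0,1\}^N$, whose coordinates are independent and
vanish with probability $e^{-\sigma}$. Let $\Theta=\{0,1,\dots,N+1\}$ and
\[
\ell_0(z)=b/2,\qquad \ell_j(z)=bz_j\quad(1\le j\le N),\qquad
\ell_{N+1}(z)=b(1-z_1\cdots z_N).
\]
Some loss vanishes at every $z$, so regret equals loss. Thus $\Rante(0)=b/2$,
and $\Rante(\theta)=b$ for $\theta\neq0$.

Conditions \ref{c1} and \ref{c2} hold with $r_n\equiv0$, because the
populations are point masses. Each $\theta\ne0$ has zero regret with
probability at most $e^{-\sigma}$. For $\theta=N+1$ this follows from
$(1-e^{-\sigma})^N\le\exp(-e^{\sigma})\le e^{-\sigma}$. Since $\nu s<b$ means
$s^\alpha<\sigma$, Condition \ref{c3} holds for every $t_0$. We take $t=2$, and
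$t_0$ so large that the hypotheses of Theorem \ref{thm:ante}(b) hold. Condition
\ref{c4} holds with $A=be^{D+1}$: one bracket suffices if $\varepsilon\ge b$,
and otherwise $|\Theta|\le e^{D\fC}+3\le e^{(D+1)\fC}\le(A/\varepsilon)^{\fC}$.

With probability $1-(1-e^{-K\sigma})^N\ge1-1/e>3e^{-2}$, some coordinate
vanishes in all $K$ training populations. Then $\min_\Theta\Remp=0$, so
$\est\ne0$ and the excess ex-ante regret is $b/2$. On the other hand,
\eqref{eq:rante} with $L$ in place of $\Lambda$ equals
\[
b\,(m^{1/\alpha}+A)(L/D)^{1/\alpha},\qquad m=\max\{1,1/\alpha\}.
\]
It remains to make this smaller than $b/2$.

For the first claim, take $\nu=D=1$ and $\fC=K$. Then $A=e^2$ and $L=2/K$, so
any large $K$ works. For example, $K=40$ works when $\alpha=1$.

For the second claim, take $\nu=K/(e\fC)$, so that $L=1+2/\fC\in[1,3]$. Fix $D$
with $(m^{1/\alpha}+1)(3/D)^{1/\alpha}<1/2$. It now suffices that
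$A=e^DD^{1/\alpha}(K/\fC)^{1-1/\alpha}\le1$. This holds for $K=2$ and large
$\fC$ if $\alpha>1$, and for $\fC=1$ and large $K$ if $\alpha<1$.
\qed

\subsection{Proof of Proposition \ref{prop:LM}}

\paragraph{Part (a).}
Fix a unit vector $\theta$. Then $\Rante(\theta)=4$ and
$R(\theta,\bbP)\le2-2\langle\theta,\beta\rangle$. So
$\Rante(\theta)-R(\theta,\bbP)\le y$ forces
$\langle-\theta,\beta\rangle\ge1-y/2$. For $y\le1$ this cap lies in a cylinder
of height $y/2$ and radius $\sqrt y$, so its probability is at most a constant
multiple of $y^{(p+1)/2}$. For $y=c_pK^{-2/(p+1)}$ with $c_p$ small, this is at
most $1/(2K)$. A union bound over the $K$ populations proves (a).

\paragraph{Part (b).}
The regret takes values in $[0,4]$ and is $4$-Lipschitz in $\theta$. By the
volume bound, the ball has an $(\varepsilon/8)$-net with at most
$(1+16/\varepsilon)^p$ points, and each point gives an $\varepsilon$-bracket.
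One bracket suffices for $\varepsilon\ge4$. Hence Condition \ref{c4} holds with
$A=20$ and $\fC=p$.

Let $q>0$ be the fraction of the unit sphere within angle $\pi/3$ of a given
direction. Here $c=1+\Delta_t(1)$. Put
\[
\varepsilon=\frac{2\{p\log(20K)+t\}}{qK}\ge\frac1K,\qquad
B=\big\{\theta\in\Theta:\|\theta\|_2>2(\Delta_t(1)+\varepsilon)\big\}.
\]
Outside $B$, the excess ex-ante regret is at most
$3\|\theta\|_2\le6\Delta_t(1)+6\varepsilon$. So it suffices to show
$\Pr\{\est\in B\}\le3e^{-t}$. We may assume that $B$ is nonempty, and then
$\varepsilon<1$.

Take $\theta\in B$ and $u=\|\theta\|_2$. If $\|\beta\|_2\ge1-u/4$ and $\beta$
is within angle $\pi/3$ of $-\theta$, then
\[
\|\theta-\beta\|_2^2\ge u^2+(1-u/4)^2+u(1-u/4)\ge1+u/2>c+\varepsilon .
\]
Such $\beta$ have probability $q\{1-(1-u/4)^p\}\ge qu/4\ge q\varepsilon/2$.
Lemma \ref{lem} now gives
$\Pr\{\est\in B\}\le2e^{-t}+(20K)^pe^{-Kq\varepsilon/2}=3e^{-t}$.
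\qed

\end{document}
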